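# THE WORST-CASE ERROR OF HIERARCHICAL CLUSTERING WITH RELATIONAL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

When clusters must be connected in a given graph, the maximum (complete linkage) strategy is the only one of the six classical agglomerative strategies that never produces reversals. We determine how far its result can be from the optimum. For metric dissimilarities, with the largest cluster diameter as criterion, the worst-case ratio between its clustering into $k$ clusters and the best connected one is
$$k^{\frac12\log_2 k-\log_2\log_2 k+O(1)}.$$
The lower bound holds for points of the Euclidean plane, for graphs of degree at most three, and for every way of breaking ties. If the graph is planar, or excludes any fixed minor, the ratio is polynomial in $k$. Every other Lance–Williams strategy with constant symmetric coefficients that meets the monotonicity conditions of Ferligoj and Batagelj has an unbounded ratio already for $k=3$.

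Key Words: constrained clustering, complete linkage, approximation ratio, graph minors.

Ferligoj and Batagelj [1982] posed clustering with a relational constraint as an optimization problem and proposed an agglomerative heuristic for it: fuse the nearest pair of neighbouring clusters. Their monotonicity theorem singles out the maximum strategy among the usual versions of this procedure. They examined the quality of the resulting clusterings only empirically, on one data set and for Ward's criterion.

This paper asks how good the heuristic is on all data. For the maximum strategy and its own criterion, the error can be bounded in terms of the number of clusters alone. It grows faster than every polynomial and more slowly than every exponential, and we find it up to a polynomial factor. We then show that superpolynomial growth cannot occur for planar neighbourhood relations. All logarithms are to base 2.

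## Clustering Problem and Error

We use the following notions:

- $E$ is a set of $n$ *units*.
- $d$ is a *metric* on $E$. Distinct units may be at distance 0, and are then called *coincident*.
- $R$ is a symmetric and reflexive relation whose graph $(E,R)$ is connected. The *length* of an edge $xy$ is $d(x,y)$. Two disjoint sets are *neighbours* if an edge joins them.
- $\Phi_k(R)$ is the set of partitions of $E$ into $k$ clusters, each connected in $(E,R)$.

The criterion and its optimal value are
$$p(C)=\max_{x,y\in C}d(x,y),\qquad P(\mathscr C)=\max_{C\in\mathscr C}p(C),\qquad P_k^*=\min_{\mathscr C\in\Phi_k(R)}P(\mathscr C).$$

The hierarchical procedure starts from singletons and repeatedly fuses two neighbouring clusters of least dissimilarity. This dissimilarity is the *level* of the fusion. Ties are broken arbitrarily. A *run* of the procedure gives clusterings $\mathscr C_n,\dots,\mathscr C_1$ with $\mathscr C_k\in\Phi_k(R)$.

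The *error* of a strategy is the supremum of $P(\mathscr C_k)/P_k^*$ over all instances with $P_k^*>0$ and all runs. We write $\rho(k)$ for the error of the *maximum strategy*, which uses
$$d(C,C')=\max_{x\in C,\;y\in C'}d(x,y).$$

In this strategy the levels never decrease, because a neighbour of a new cluster was a neighbour of one of its two parts. Hence the level of a fusion equals the diameter of the new cluster. For $s\ge0$, let $\mathscr C(s)$ be the clustering after all fusions of level at most $s$, and let $C_s(x)$ be its cluster containing $x$. Then
$$p(C)\le s\ \text{ for all } C\in\mathscr C(s),\qquad d(C,C')>s\ \text{ for all neighbours } C,C'\in\mathscr C(s). \tag{1}$$

## The Maximum Strategy with an Arbitrary Relation

The main result is the following.

**Theorem 1.** *For every $k\ge2$,*
$$\log\rho(k)\le\tfrac12(\log k-\log\log k+9)^2 .$$
*Conversely, there is a constant $c$ such that, for all sufficiently large $k$ and every $M\ge k$, there is an instance on which every run gives*
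$$\log\frac{P(\mathscr C_M)}{P_k^*}\ge\tfrac12(\log k-\log\log k-c)^2 .$$
*The units of this instance are points of the Euclidean plane, and its graph has degree at most three. In particular,*
$$\rho(k)=k^{\frac12\log k-\log\log k+O(1)}.$$

Since $M$ is arbitrary, stopping the procedure early, at any prescribed number of clusters, does not remove the error.

The mechanism is as follows. Suppose that a cluster of diameter $\Delta$ and one of its neighbours share an optimal cluster. They stay apart only if the neighbour takes in a new distant unit whenever the level rises by about $\Delta$. With $t$ such units, one growing cluster can hold off arbitrarily many small ones until level about $t\Delta$. The small clusters of two such configurations can then be fused in pairs, and the process restarts with $t\Delta$ in place of $\Delta$. Each stage multiplies the error by about $t$, while the number of optimal clusters only doubles and increases by about $t$.

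The lower bound is proved in the Example section and the upper bound in the Appendix.

## The Maximum Strategy with a Sparse Relation

By Theorem 1, bounding the number of neighbours of a unit does not help. Bounding the average number of neighbours of connected sets does.

Call $R$ *$\delta$-sparse* if, among any $m$ pairwise disjoint connected sets, at most $\delta m$ pairs are neighbours. Planar relations are 3-sparse. They include the relation of sharing a border segment among the connected regions of a map. Let $\rho_\delta(k)$ be the error of the maximum strategy over $\delta$-sparse relations.

**Theorem 2.** *For every integer $\delta\ge2$ there are positive constants $c_\delta,C_\delta$ such that, for all sufficiently large $k$,*
$$c_\delta\,k^{\lceil\log\delta\rceil}\le\rho_\delta(k)\le C_\delta\,k^{2\log\delta+9}.$$
*Over planar relations the error is $\Omega(k^2)$ and $O(k^{11})$. Over trees it is $\Theta(k)$.*

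The graphs that exclude a fixed minor have bounded average degree [Mader, 1967]. Their minors belong to the same class, so they are $\delta$-sparse for some fixed $\delta$. Theorems 1 and 2 therefore give a dichotomy: *over a minor-closed class of graphs, the error is polynomially bounded if and only if the class is not the class of all graphs.*

## Other Strategies

A strategy of Lance and Williams [1967] updates the dissimilarities by
$$d(C_p\cup C_q,C_s)=\alpha_1d(C_p,C_s)+\alpha_2d(C_q,C_s)+\beta d(C_p,C_q)+\gamma|d(C_p,C_s)-d(C_q,C_s)|.$$
The monotonicity conditions of Ferligoj and Batagelj are
$$\alpha_1+\alpha_2\ge0,\qquad \gamma+\min(\alpha_1,\alpha_2)\ge0,\qquad \min\bigl(\alpha_1+\alpha_2,\ \gamma+\min(\alpha_1,\alpha_2)\bigr)+\beta\ge1. \tag{2}$$

To meet them, those authors suggested two variants of Ward's strategy, whose behaviour they left open. Let $m_p,m_q,m_s$ be the sizes of the three clusters and $m$ their sum. Both variants take $\alpha_1=(m_p+m_s)/m$ and $\alpha_2=(m_q+m_s)/m$, with
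$$(\beta,\gamma)=\bigl(1-\min(\alpha_1,\alpha_2),\,0\bigr)\quad\text{or}\quad(\beta,\gamma)=\bigl(-m_s/m,\,\max(\alpha_1,\alpha_2)\bigr). \tag{3}$$

We continue to measure the error by the largest diameter.

**Theorem 3.** *(i) A strategy with constant coefficients that satisfies $\alpha_1=\alpha_2$ and (2) either is the maximum strategy or has infinite error for $k=3$, even over trees. Both variants (3) also have infinite error for $k=3$.*

*(ii) For $k\ge2$, the error of the minimum strategy is at most $2k-1$. The error of the group average strategy lies between $2^{k-2}$ and $k2^{k-1}$.*

Thus no strategy with constant symmetric coefficients combines the conditions (2) with a polynomial error, although either property can be had alone.

## Some Earlier Results on the Quality of Clusterings

The published analyses of the maximum strategy concern $R=E\times E$. Dasgupta and Long [2005] proved a logarithmic lower bound on its error. Arutyunova et al. [2024] raised this to $\Omega(k)$ and proved an upper bound $O(k^{\log 3})$. Dasgupta and Laber [2024] lowered the latter to $O(k^{1.30})$. In Euclidean space of fixed dimension, Ackermann et al. [2014] obtained $O(\log k)$, and Großwendt and Röglin [2017] obtained $O(1)$.

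These upper bounds use the fact that any two clusters may be fused. Theorem 1 shows that none of them survives a relational constraint. For points of the plane the error changes from constant to superpolynomial.

Approximation algorithms for the constrained problem were considered by Ge et al. [2008]. Drexler et al. [2022] obtained the ratio $O(\log^2k)$ for a single given $k$, by a method that is not agglomerative. Eube and Röglin [2026] proved for the radius criterion that no constant ratio is attainable in polynomial time unless P = NP. Randriamihamison et al. [2021] studied reversals in the constrained Ward procedure. We know of no earlier upper bound on the error of the constrained maximum strategy.

Some ideas below have precedents. The marking procedure used for Theorem 2 is a time-dependent relative of the closure argument of Drange et al. [2016] for sparse graphs. The upper bounds in Theorem 3(ii) adapt simple arguments from the unconstrained case [Arutyunova et al., 2024; Dasgupta & Laber, 2024]. Up to a polynomial factor, the growth rate in Theorem 1 is that of the number of partitions of $k$ into powers of two [Mahler, 1940].

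## Example

This section proves the lower bounds in Theorems 1 and 2. Fix integers $h\ge0$, $t\ge1000$ and $M\ge1$. Put
$$t_j=2^jt,\qquad L_j=t_0t_1\cdots t_j .$$

We build instances $A_0,\dots,A_h$ in the plane. Each consists of $M+1$ disjoint trees, namely one *hub* and $M$ *pieces*, together with some edges between the hub and the pieces, called *seams*. To *join* two trees means to add an edge between a unit of one and a unit of the other, chosen at maximum distance. The hub is obtained by joining two trees, its *arms*, and this last edge is its *bridge*.

**The instance $A_0$.**

1. Start with a unit at the origin, the *centre*. Join to the growing tree, one after another, units at $(1,0),(2,0),\dots,(2L_0,0)$. This is the first arm.
2. The second arm is one unit at $(0,2L_0)$. Join the arms.
3. Each piece is one unit at $(-2,0)$, with a seam to the centre.

**From $A_j$ to $A_{j+1}$.**

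1. Join to the hub of $A_j$, one after another, *tail* units at $(wL_j,0)$ for $w=\frac94,\frac{10}4,\dots,2t_{j+1}$.
2. Take two copies of the result, placed by the isometries
$$(x,y)\mapsto(L_j+x,\,-y)\qquad\text{and}\qquad(x,y)\mapsto(-y,\,L_j+x).$$
3. The two extended hubs are the new arms. Join them.
4. For each $i\le M$, join the $i$th pieces of the two copies.

In a copy of $A_j$ we use its own coordinates, and "near" means "within $L_j/250$". The following hold by induction:

(a) All units of the pieces are near the origin.

(b) All units of the hub are near the two segments from the origin to $(2L_j,0)$ and to $(0,2L_j)$.

(c) The first arm has a unit near $(2L_j,0)$, and the second has a unit near $(0,2L_j)$.

Indeed, the deviations are at most $2$ in $A_0$, and at most $3L_j\le L_{j+1}/250$ in $A_{j+1}$. The two isometries also give:

(d) In the coordinates of either copy of $A_j$ inside $A_{j+1}$, the pieces of the other copy are near $(-L_j,-L_j)$.

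**Edge lengths.** Put $f(w)=\sqrt{w^2+4}$. Up to an additive error of $0.008L_j$:

- the edges that join the pieces of two copies of $A_j$ have length $\sqrt2L_j$;
- the bridge of $A_j$ has length $f(2)L_j$;
- the edge that attaches the tail unit $(wL_j,0)$ has length $f(w)L_j$.

We have $f(w+\frac14)-f(w)>0.18$ for $w\ge2$, and $f(2t_{j+1})L_j<2.01L_{j+1}$. Hence every join adds an edge longer than all edges of the two trees joined. Its length is then the diameter of the resulting tree.

In $A_h$, let $\mathscr K(s)$ be the set of components formed by the edges of length at most $s$ that are not seams. Each component is a tree that occurred in the construction, so it has diameter at most $s$.

Let $s_1<\dots<s_\nu$ be the distinct lengths of the hub edges, omitting the bridge of $A_h$. Put $s_0=0$. Note that $s_\nu\ge L_h$.

**Lemma 1.** *For $i<\nu$, every seam joins two members of $\mathscr K(s_i)$ whose dissimilarity exceeds $s_{i+1}$.*

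*Proof.* For each $j$, the seam lies in exactly one copy of $A_j$. There are three cases.

1. $s_{i+1}=w+1$, where $0\le w<2L_0$ is an integer. In the coordinates of $A_0$, the hub side contains $(w,0)$ and the piece side contains $(-2,0)$. Their distance is $w+2$.

2. $s_{i+1}$ is the length of the bridge of $A_j$, where $j<h$. Then $s_i>1.9L_j$, so the pieces of $A_{j+1}$ are complete. By (d), the piece side has a unit near $(-L_j,-L_j)$. The hub side is a whole arm of $A_j$. By (c), the dissimilarity is at least $(\sqrt{10}-0.008)L_j$, which exceeds $(\sqrt8+0.008)L_j$.

3. $s_{i+1}$ is the length of the edge that attaches the tail unit $((w+\frac14)L_j,0)$, where $w\ge2$ and $j<h$. The piece side again has a unit near $(-L_j,-L_j)$, and the hub side has a unit near $(wL_j,0)$. The claim follows from
$$\sqrt{(w+1)^2+1}-f(w+\tfrac14)\ \ge\ \frac{1.5w-2.0625}{2w+4.25}\ >\ 0.1. \qquad ∎$$

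**Lemma 2.** *Every run on $A_h$ has $\mathscr C(s_i)=\mathscr K(s_i)$ for $0\le i\le\nu$.*

*Proof.* This holds for $i=0$, since all edges have positive length. Suppose that it holds for some $i<\nu$, and consider a later fusion of level at most $s_{i+1}$. An edge between the two fused clusters has length at most $s_{i+1}$, and by Lemma 1 it is not a seam. So all clusters stay inside members of $\mathscr K(s_{i+1})$. Each such member is connected and has diameter at most $s_{i+1}$. By (1), it is a single cluster of $\mathscr C(s_{i+1})$. ∎

At level $s_\nu$ there are still $M+2$ clusters. Therefore
$$P(\mathscr C_M)\ge L_h=t^{h+1}2^{h(h+1)/2}. \tag{4}$$

For comparison, put each of the $2^h$ centres in one cluster with the other ends of its $M$ seams, and leave all remaining units single. These clusters are connected and have diameter at most 2. Their number is at most
$$2^h(2t_0+2)+\sum_{j=0}^{h-1}2^{h-j}\cdot8t_{j+1}\ \le\ 16(h+1)2^ht .$$
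A connected cluster with more than one unit can be split into two connected clusters. Hence
$$0<P_k^*\le2\qquad\text{whenever}\qquad16(h+1)2^ht\le k\le M. \tag{5}$$

**The lower bound in Theorem 1.** Take $t=1000$ and the largest $h$ allowed by (5). Then $h\ge\log k-\log\log k-O(1)$, and by (4) the ratio is at least $2^{h^2/2}$.

To reduce the degrees, replace each unit of degree greater than three by a path of coincident units, one for each incident edge. The fusions of level 0 contract exactly these paths. After that the run proceeds as before, and (5) remains valid.

**The lower bounds in Theorem 2.** Fix $h$, put $M=k$, and take the largest $t$ allowed by (5). The ratio is $\Omega(k^{h+1})$.

Deleting the $2^h$ centres from $A_h$ leaves a forest. Among $m$ disjoint connected sets, at most $2^h$ contain a centre, and the others form fewer than $m$ neighbouring pairs. So the relation is $(2^h+1)$-sparse. The choice $h=\lfloor\log(\delta-1)\rfloor$ gives $h+1=\lceil\log\delta\rceil$.

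Finally, $A_0$ is a tree. The graph $A_1$ is a tree with $M$ parallel paths added between two of its units, so it is planar.

## Conclusion

For metric data and the diameter criterion, the error of the constrained maximum strategy is now known up to a polynomial factor. It is quasi-polynomial in general and polynomial for relations with an excluded minor. Among the strategies with constant symmetric coefficients that satisfy (2), no other has a finite error even for three clusters.

The lower bounds for the maximum strategy are asymptotic worst-case statements and do not describe typical data. We have not determined the exponent for planar relations, which lies between 2 and 11. We have also not closed the factor of two between the leading terms of the exponents in Theorem 2.

## Appendix: The Proofs of the Upper Bounds and of Theorem 3

For the upper bounds, scale $d$ so that $P_k^*=1$, and fix an optimal clustering. Its clusters are called *blocks*. There are $k$ of them, and each is connected and has diameter at most 1. Let $N(y,r)$ be the number of blocks that meet the closed ball of radius $r$ about $y$.

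Fix a run of the maximum strategy and put $D=P(\mathscr C_k)$. For $s<D$, the clustering $\mathscr C(s)$ refines $\mathscr C_{k+1}$.

**Lemma 3.** *Suppose that the block of $y$ is not contained in $C_s(y)$, and that $p(C_s(y))\le\Delta$. Let $r>0$ and*
$$q=\left\lfloor\frac{s}{2r+\Delta+1}\right\rfloor.$$
*Then some other cluster $X\in\mathscr C(s)$, joined to $C_s(y)$ by an edge of length at most 1, contains units $x_0,\dots,x_q$ at mutual distances greater than $r$, with $x_0$ in the block of $y$.*

*Proof.* The block of $y$ is connected. So it contains an edge $y'x_0$ with $y'\in C_s(y)$ and $x_0\notin C_s(y)$. Write $X_\tau=C_\tau(x_0)$ and $X=X_s$. For $\tau\le s$ the clusters $X_\tau$ and $C_\tau(y')$ are neighbours, and (1) gives
$$\tau<d\bigl(X_\tau,C_\tau(y')\bigr)\le p(X_\tau)+1+\Delta .$$
Put $\tau_i=i(2r+\Delta+1)$. For $1\le i\le q$ we get
$$p(X_{\tau_i})>\tau_{i-1}+2r\ge p(X_{\tau_{i-1}})+2r .$$
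Hence some $x_i\in X_{\tau_i}$ is at distance greater than $r$ from every unit of $X_{\tau_{i-1}}$. That set contains $x_0,\dots,x_{i-1}$. ∎

For $r=1$ the units $x_i$ lie in different blocks, so $q+1\le k$. Under the hypotheses of Lemma 3 we therefore have
$$s<k(\Delta+3). \tag{6}$$

### The upper bound in Theorem 1

Some cluster $F\in\mathscr C_{k+1}$ contains no whole block. Lemma 3 thus applies to every $y\in F$ and every $s<D$. For an integer $m\ge0$, define
$$g(m)=\sup\bigl(\{1\}\cup\{\,s\in[0,D):\ N(y,2s)\le m\text{ for some }y\in F\,\}\bigr).$$
Then $g(0)=1$ and $g(k)\ge D$. We claim that, for $m\ge1$,
$$g(m)\le30\max_{0\le m'\le m/2}(m-2m'+1)\,g(m'). \tag{7}$$

Take $y\in F$ and $s<D$ with $N(y,2s)\le m$. The right side of (7) is at least 30, so we may assume $s>30$. Put
$$\Delta=\max\bigl(5,\,p(C_s(y))\bigr)\le s,\qquad m'=\lfloor N(y,2\Delta)/2\rfloor\le m/2 .$$

We first show that $\Delta\le5g(m')$. This is clear if $\Delta=5$. Otherwise $C_s(y)\subseteq F$ contains two units $y_1,y_2$ at distance $\Delta>5$. The balls of radius $2\Delta/5$ about them are more than 1 apart, so no block meets both. Both balls lie within distance $2\Delta$ of $y$. Thus $N(y_i,2\Delta/5)\le m'$ for some $i$, which gives $\Delta/5\le g(m')$.

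Next apply Lemma 3 with $r=2\Delta+2$. The units $x_1,\dots,x_q$ lie in different blocks. They are within $s+1\le2s$ of $y$. They are also more than $2\Delta+1$ from $y$, so their blocks are not counted in $N(y,2\Delta)$. Hence $q\le m-2m'$, and
$$s<(q+1)(5\Delta+5)\le6\Delta(m-2m'+1)\le30(m-2m'+1)\,g(m').$$
This proves (7).

Iterating (7) gives integers $k=m_0>m_1>\dots>m_h=0$ with $m_{i+1}\le m_i/2$ and
$$D\le30^h\prod_{i=0}^{h-1}u_i,\qquad u_i=m_i-2m_{i+1}+1 .$$
Since $m_{h-1}\ge1$, we have $2^{h-1}\le k$. By telescoping,
$$\sum_{i=0}^{h-1}2^iu_i=k+2^h-1\le3k .$$
The inequality of arithmetic and geometric means, applied to the numbers $2^iu_i$, yields
$$D\le(90k/h)^h\,2^{-h(h-1)/2}.$$
Put $\lambda=\log k$. Since $90\sqrt2<2^7$, we obtain
$$\log D\le h(\lambda+7-\log h)-h^2/2 .$$

If $h\ge\lambda/4$, the right side is at most
$$h(\lambda-\log\lambda+9)-h^2/2\le\tfrac12(\lambda-\log\lambda+9)^2 .$$
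If $h<\lambda/4$, it is at most $\lambda(\lambda+7)/4\le(\lambda+3.5)^2/4$. This obeys the same bound, because $\lambda-\log\lambda+9\ge(\lambda+3.5)/\sqrt2$ for $\lambda\ge1$. ∎

### The upper bounds in Theorem 2

Discard those clusters of $\mathscr C_{k+1}$ that are unions of blocks. Each takes at least one block with it. The remaining set $E'$ is therefore a union of $k'\le k$ blocks, and also a union of at least $k'+1$ clusters of $\mathscr C_{k+1}$. From now on we consider only units of $E'$ and levels below $D$. The cluster $X$ of Lemma 3 then lies in $E'$ too, since it meets the block of $y$.

*Trees.* If $(E,R)$ is a tree, at most $k'-1$ edges join different blocks of $E'$. Some remaining cluster contains none of these edges, so it is a proper subset of a block. Inequality (6) with $\Delta=1$ gives $D\le4k$.

Now let $R$ be $\delta$-sparse. The proof has three steps.

*Step 1: marking.* We follow the run up to $\mathscr C_{k+1}$ and maintain pairwise disjoint connected sets, called *territories*. Each current cluster in $E'$ either is a union of territories, in which case it is *marked*, or meets no territory. Initially there are no territories. The rules are:

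1. When a marked cluster is fused with an unmarked one, add the unmarked cluster to a neighbouring territory of the marked one.
2. At the start and after each fusion, repeat as long as possible: if an unmarked cluster contains two whole blocks, or has at least $2\delta$ territories as neighbours, make it a new territory.

Territories only grow and are never united with each other. Each lies inside one current cluster.

Let $m_1$ territories be created because they contain two blocks, and let $m_2$ be the number of the others. Then $m_1\le k'/2$. Each of the others is a neighbour of at least $2\delta$ older territories, and remains so. Sparsity gives
$$2\delta m_2\le\delta(m_1+m_2),$$
so $m_1+m_2\le2m_1\le k'$. Consequently some cluster $F\in\mathscr C_{k+1}$ in $E'$ is unmarked.

An unmarked cluster contains at most one whole block, and all earlier clusters inside it were unmarked. If $C_s(y)$ is unmarked at level $s$, let $c(y,s)$ be the number of territories joined to it, at that level, by an edge of length at most 1. By rule 2, $c(y,s)\le2\delta-1$.

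If $\tau\le s$ and the units $y_1,\dots,y_\ell\in C_s(y)$ have mutual distances greater than $3\tau+2$, then
$$\sum_{i=1}^{\ell}c(y_i,\tau)\le c(y,s). \tag{8}$$
Indeed, every territory counted on the left is counted on the right. At level $\tau$ it has diameter at most $\tau$. If it were counted for both $y_i$ and $y_j$, we would have $d(y_i,y_j)\le3\tau+2$.

Call the pair $(y,s)$ *free* if $C_s(y)$ is unmarked, contains no whole block, and has $c(y,s)=0$. In that case $(y',\tau)$ is also free for all $y'\in C_s(y)$ and $\tau\le s$.

*Step 2: free pairs have small levels.* Put $\Lambda=16(2\delta+1)$. We show by induction on $j$ that a free pair with $s\ge\Lambda^j$ has $N(y,2s)\ge2^j$. The case $j=0$ is trivial.

For $j\ge1$, put $\tau=s/\Lambda\ge1$. We look for two free pairs $(y_1,\tau)$ and $(y_2,\tau)$ such that $d(y_1,y_2)>5\tau$ and both units are within $s+1$ of $y$.

If $p(C_s(y))>5\tau$, a farthest pair of $C_s(y)$ will do. Otherwise apply Lemma 3 with $r=\Delta=5\tau$. Since $2r+\Delta+1\le16\tau$, we get at least $2\delta+2$ units $x_i\in X$ at mutual distances greater than $5\tau\ge3\tau+2$. The cluster $X$ is unmarked, because $c(y,s)=0$. By (8) applied to $X$, at most $2\delta-1$ of these units have $c(x_i,\tau)>0$. At most one of the disjoint clusters $C_\tau(x_i)$ contains a whole block. So at least two of the pairs $(x_i,\tau)$ are free.

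The balls of radius $2\tau$ about $y_1$ and $y_2$ are more than 1 apart, and they lie within $s+1+2\tau\le2s$ of $y$. By induction each meets at least $2^{j-1}$ blocks. This completes the induction.

As there are only $k$ blocks, every free pair satisfies
$$s<\Lambda^{\lfloor\log k\rfloor+1}\le\Lambda k^{\log\Lambda}. \tag{9}$$

*Step 3: finding a free pair.* Let $W$ be the block contained in $F$, or $W=\varnothing$ if there is none. The set $F-W$ is not empty, because $F$ was not discarded. No unit of $F-W$ has its block contained in $F$.

Let $y\in F-W$ and $s<D$, and suppose that $\tau=s/(6k)\ge2$. By (6),
$$p(C_s(y))>6\tau-3>3\tau+2 .$$
Take a farthest pair $y_1,y_2$ of $C_s(y)$. At least one of the clusters $C_\tau(y_i)$ is disjoint from $W$, since otherwise $d(y_1,y_2)\le2\tau+1$. Also, by (8), at least one of the two units has $c(y_i,\tau)\le c(y,s)/2$.

We now pass repeatedly from $(y,s)$ to one of the pairs $(y_i,\tau)$. The first time, choose a pair whose cluster is disjoint from $W$. All later clusters are then disjoint from $W$ as well. The next $\lceil\log2\delta\rceil$ times, choose the pair with the smaller value of $c$.

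After $J=\lceil\log\delta\rceil+2$ passes we have $c=0$. So there is a free pair at level $s/(6k)^J$, provided that this number is at least 2. Whether or not it is, (9) gives $s/(6k)^J<\Lambda k^{\log\Lambda}$. Letting $s$ tend to $D$, we obtain
$$D\le\Lambda\,6^J\,k^{J+\log\Lambda}.$$
The exponent equals $\lceil\log\delta\rceil+6+\log(2\delta+1)$. It is less than $2\log\delta+9$, and for $\delta=3$ it is less than 11. ∎

### The proof of Theorem 3

*Part (i).* Write $\alpha=\alpha_1=\alpha_2$, $a=\alpha+\gamma$ and $b=\alpha-\gamma$. The new dissimilarity is $a$ times the larger old one, plus $b$ times the smaller, plus $\beta$ times the level. Conditions (2) give
$$a\ge0,\qquad a+\beta\ge1,\qquad a+b+\beta\ge1 .$$

Let $Z>1$ be arbitrary. Given a tree $B$ with $p(B)=1$, attach to it a path of two further units $u,v$, each at distance $Z$ from all other units. Then $P_3^*=1$. If completing $B$ requires a fusion of level greater than $Z$, then $u$ or $v$ is fused earlier, and $P(\mathscr C_3)\ge Z$.

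First let $B$ be a large star. Its centre is at distance 1 from the leaves, and the leaves have mutual distance $e\in\{0,1\}$. Let $z_i$ be the dissimilarity between a remaining leaf and the central cluster when that cluster has $i$ units. Then $z_1=1$ and, as long as $z_i\ge e$,
$$z_{i+1}=(a+\beta)z_i+be .$$
If $a+\beta>1$, take $e=0$. If $a+\beta=1$ and $b>0$, take $e=1$. In both cases $z_i\to\infty$, so the error is infinite.

For either variant (3), the star with $e=0$ gives $z_{i+1}=\frac{2i+1}{i+2}z_i$, which also tends to infinity. This argument applies whether the variants start from distances or from their squares.

There remains the case $a+\beta=1$, $b=0$, in which $a=1$ is the maximum strategy. A path $Q$ of $2^j$ coincident units can be fused at level 0 in $j$ rounds, always pairing clusters of equal size. This multiplies its dissimilarity to every other unit by $a^j$.

- If $a>1$, let $B$ consist of $Q$ and one further unit at distance 1, and choose $j$ with $a^j>Z$.
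- If $a<1$, extend the path $Q$ by units $w,u,v$, in this order. Let $d(u,v)=1$, and let all other distances not inside $Q$ be $Z$. Then $P_3^*=1$. When $a^jZ<1$, the procedure fuses $Q$ with $w$, so $P(\mathscr C_3)=Z$.

*Part (ii).* Again let $P_k^*=1$. While there are more than $k$ clusters, some block meets two of them. Hence some two neighbouring clusters meet the same block.

In the minimum strategy these two clusters have dissimilarity at most 1. So every fusion up to $\mathscr C_k$ has level at most 1, and any two units of a cluster of $\mathscr C_k$ are linked by a chain of steps of length at most 1. A chain with the fewest steps contains at most two units of each block. Thus $P(\mathscr C_k)\le2k-1$.

For the group average strategy, call *zones* the classes of the finest partition that is refined both by the blocks and by the current clustering. Let $S$ be the sum of their diameters, so that initially $S\le k$. The two neighbouring clusters found above lie in one zone, so the next fusion has level at most $S$. If it unites two zones, they contain units at distance at most $S$ from each other, and $S$ at most doubles. This happens at most $k-1$ times. Therefore $P(\mathscr C_k)\le k2^{k-1}$.

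For the lower bound put $\theta=2-1/k$ and use points of the real line. Place a centre at 1 and attach to it $k$ leaves at 0. For $i=1,\dots,k-1$, also attach a path of $T^i$ coincident units at $\theta^i$, where $T$ is a large integer. Then $0<P_k^*\le1$.

Each path is first fused into one cluster. Suppose that the central cluster has absorbed exactly the first $i$ paths, where $0\le i<k-1$. Its mean $\mu$ tends to $\theta^i$ as $T\to\infty$. Its dissimilarity to a leaf is $\mu$. Its dissimilarity to the nearest remaining path is $\theta^{i+1}-\mu$, which is smaller than $\mu$ for large $T$. So all paths are absorbed before any leaf, and $k+1$ clusters remain. The next fusion adds a leaf and gives
$$P(\mathscr C_k)=\theta^{k-1}\ge2^{k-2}. \qquad ∎$$
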